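\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\bigskip\noindent\underline{\textit{#1}}\par\nopagebreak\smallskip}

\begin{document}

\title{Testing a covariate model for a Poisson intensity:\\
a corrected limit theorem with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether the intensity of a Poisson process is a function of a given spatial covariate can be tested through the $L^2$-distance between two kernel estimators. Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda introduced this test and stated a central limit theorem for it. We show that their statement is false as printed, and we give a short, self-contained proof of the corrected one. The proof compares the statistic with the squared norm of a Gaussian vector by a single Taylor expansion, and it uses no limit theory for martingales or $U$-statistics. It covers all the bandwidths originally allowed, and alternatives as well as the null hypothesis. Two regularity conditions are added. An example shows that, under the original assumptions alone, there may be no normalisation that gives a normal limit.
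\end{abstract}

\section{Introduction}

Point patterns in geology, forestry or epidemiology often come with maps of explanatory variables, and it is natural to ask whether one such map accounts for the intensity $\lambda$ of the events. \citet{Baddeley2012} express this as
\begin{equation}\label{eq:model}
\lambda(x)=\rho(Z(x)),\qquad x\in W\subset\R^2,
\end{equation}
with $Z$ a known continuous covariate and $\rho$ an unknown function.

Two kernel estimators are available. One uses only the locations; see \citet{Diggle1985} and \citet{Fuentes2015}. The other smooths over the values of the covariate; see \citet{Baddeley2012} and \citet{BGMa}. To test \eqref{eq:model}, \citet{BGMb} take the squared $L^2$-distance $T$ between the two. Their main result, Theorem 3.1 there, asserts that $T$ is asymptotically normal with explicit constants. Their argument expands moments of the estimators up to order four, splits $T$ into six sums, and applies to each a theorem of \citet{Reitzner2013} on Poisson $U$-statistics. The test also appears in \citet{BGM2024}. We have not seen the full text of that article, and our comments concern only the arXiv paper.

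Limit theorems for such distances go back to \citet{Bickel1973}. The standard route is that of \citet{Hall1984}: isolate a degenerate $U$-statistic, estimate fourth-order integrals of its kernel, apply a martingale central limit theorem, and distinguish three bandwidth regimes. Related general criteria are due to \citet{deJong1987} and \citet{Peng2018}. \citet{Robins2016} use a binning argument for kernels with bounded operator norm and large Hilbert--Schmidt norm, a contrast that we also exploit.

The work closest to ours in method is \citet{Xu2014}, where the squared norm of a centred high-dimensional mean is compared with its Gaussian counterpart, which is then diagonalised. See \citet{Naumov2026} for recent comparisons of this kind. We borrow that strategy and carry it out by the replacement device of \citet{Lindeberg1922}, whose use for polynomial forms is classical \citep{Rotar1979}. We do not invoke a result from any of these papers.

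The printed theorem cannot be proved, because it is false (Proposition \ref{pr:false}). What we prove is its corrected form (Theorem \ref{th:main}), for the same statistic and the same bandwidths, with the correct asymptotic mean and variance, under two further regularity conditions. The simplification comes from treating $T$ as one squared norm. Normality then follows from $L^1$ and $L^2$ bounds on the kernels and a lower bound on the variance. No fourth-order kernel integral is computed, the bias is never expanded, and no joint limit of linear and quadratic terms is needed.

Section 2 describes two models to keep in mind, and Section 3 contains the definitions and results. Sections 4 and 5 discuss their scope. The theorem is proved in Appendix A and the complementary statements in Appendix B.

\section{Motivating examples}

The covariate enters the test through the density $g^\star$ of its values with respect to area:
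\begin{equation}\label{eq:g}
\int_W F(Z(x))\,dx=\int_\R F(z)g^\star(z)\,dz\qquad\text{for all measurable }F\ge0 .
\end{equation}
For a window of finite area this is the $g^\star$ of \citet{BGMb}. The definition also makes sense for $W=\R^2$, the setting in which they place their theory.

\medskip\noindent\textit{A radial model.}
Let $W=\R^2$, $Z(x)=\pi|x|^2$ and $\lambda(x)=me^{-Z(x)}$, so that $g^\star=1$ on $[0,\infty)$. With Gaussian kernels this model meets every regularity condition of Section 3. The printed limit fails in it for all admissible bandwidths, and the corrected limit holds for all of them.

\medskip\noindent\textit{Distance to geological faults.}
As in the Murchison gold data analysed by \citet{BGMb}, let $Z$ be the distance to a finite union of segments, of lengths $l_1,\dots,l_k>0$. For $W=\R^2$ the coarea formula identifies $g^\star(z)$, $z>0$, with the length of $\{Z=z\}$. This length is at most $\sum_j(2l_j+2\pi z)$, and projection onto the direction of the first segment shows that it is at least $l_1+2z$. Thus $g^\star(z)$ has order $1+z$, and our conditions will allow such growth.

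\section{The statistic and its limit}

\subsection{Previous background}

Let $X_1,\dots,X_N$ be the points of a Poisson process on $W$ with intensity $m\lambda_0$, where $\lambda_0$ is a fixed probability density and $m\to\infty$. Thus $N$ is Poisson with mean $m$ and, given $N$, the points are independent copies of a variable $Y$ with density $\lambda_0$. Write $A(m)=E[N^{-1}1_{\{N\ne0\}}]$ and $R(f)=\int f^2$. Convolution is denoted by $\circ$, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(W)$.

For kernels $K$ on $\R^2$ and $L$ on $\R$, and deterministic bandwidths $H=H(m)$ and $b=b(m)$, put $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$, $L_b(z)=L(z/b)/b$ and $p_H(x)=\int_WK_H(x-y)\,dy$. An event at $y$ contributes the functions
\[
\alpha_y(x)=\frac{K_H(x-y)}{p_H(x)},\qquad
\beta_y(x)=\frac{L_b(Z(x)-Z(y))}{g^\star(Z(y))}
\]
to the two estimators of $\lambda_0$, which are
\[
\hat\lambda_{0,H}=\frac1N\sum_{j=1}^N\alpha_{X_j},\qquad
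\hat\rho_{0,b}(Z)=\frac1N\sum_{j=1}^N\beta_{X_j}.
\]
Both are zero when $N=0$.\footnote{This is the form of $\hat\rho_{0,b}$ in Section 6.1 and the Appendix of \citet{BGMb}. Read literally, their Section 3.2 has a further factor $m/N$, which is not observable. Proposition \ref{pr:false} holds under either reading.}

\subsection{The test}

The null hypothesis $H_0$ is \eqref{eq:model}, that is, $\lambda_0=\rho_0(Z)$ with $\rho_0=\rho/m$. With $\psi_y=\alpha_y-\beta_y$, the test statistic is
\[
T=\|\hat\lambda_{0,H}-\hat\rho_{0,b}(Z)\|^2
=\Big\|\frac1N\sum_{j=1}^N\psi_{X_j}\Big\|^2\,1_{\{N\ne0\}}.
\]
Its limit depends only on the first two moments of $\psi_Y$,
\[
\delta(x)=E\psi_Y(x),\qquad C(x,x')=\operatorname{Cov}(\psi_Y(x),\psi_Y(x')).
\]
We regard $C$ also as an operator, so that $\tr C=\int C(x,x)\,dx$, $\tr C^2=\iint C(x,x')^2\,dx\,dx'$ and $\ip{Cv}{v}=\Var\ip{v}{\psi_Y}$. For $W=\R^2$ and under $H_0$,
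\[
\delta=K_H\circ\lambda_0-\big(L_b\circ(\rho_01_{\{g^\star>0\}})\big)(Z),
\]
which is the difference between the two smoothing biases.

\subsection{Asymptotic properties}

The assumptions of \citet{BGMb} are as follows.
\begin{itemize}
\item[(A.1)] $L$ has integral one, first moment zero and finite second moment.
\item[(A.2)] $b\to0$ and $A(m)/b\to0$.
\item[(A.3)] $H$ is symmetric positive definite, $H\to0$ and $m|H|^{1/2}\to\infty$.
\item[(A.4)] $K\in L^2(\R^2)$ is a symmetric continuous probability density with covariance matrix $\mu_2(K)I_2$.
\item[(A.5)] $\rho$ is continuous at every value taken by $Z$.
\end{itemize}
Their theorem claims that these and $H_0$ imply $(T-\mu_T)/\sigma_T\to N(0,1)$, where, with $a_m=A(m)|H|^{-1/2}$ and $D^2$ the Hessian,
\begin{align*}
\mu_T&=a_mR(K)+\tfrac12\mu_2(K)\int\lambda_0\tr(HD^2\lambda_0)
+\tfrac14\mu_2^2(K)\int\tr^2(HD^2\lambda_0),\\
\sigma_T^2&=a_m\iint\lambda_0^2(x)\lambda_0(y)(K\circ K)(H^{-1/2}(x-y))\,dx\,dy
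+2a_mR(\lambda_0)R(K).
\end{align*}
These constants are incompatible with the fact that $T\ge0$.

\begin{proposition}\label{pr:false}
Assume (A.3) and (A.4). Suppose that $W=\R^2$ and $\lambda_0$ has square-integrable derivatives up to order two, or that $W$ is bounded and $\lambda_0$ is constant. Then $P\big((T-\mu_T)/\sigma_T\le-1\big)=0$ for all large $m$.
\end{proposition}

For the corrected statement we use two more conditions. Neither relates $b$ to $H$.
\begin{itemize}
\item[(B.1)] $\lambda_0$ is bounded, $\liminf_m\inf_Wp_H>0$, and $W$ contains a disc on which $Z$ is continuously differentiable and $\inf\lambda_0>0$.
\item[(B.2)] For some $q\ge0$ and $c>0$, we have $\int(1+|u|)^q(|L(u)|+L(u)^2)\,du<\infty$ and $g^\star(z)\le c^{-1}(1+|z|)^q$ for all $z$, while $g^\star(z)\ge c(1+|z|)^q$ whenever $z=Z(y)$ with $\lambda_0(y)>0$.
\end{itemize}

Condition (B.1) asks little in the original setting. For $W=\R^2$ we have $p_H=1$, and the square-integrable derivatives presupposed by $\mu_T$ make $\lambda_0$ bounded, by Sobolev's embedding. Under $H_0$ and (A.5), $\lambda_0$ is continuous, so $Z$ need only be $C^1$ near one point of positive intensity. A differentiable $Z$ with non-zero gradient is already assumed by \citet{BGMa} when they construct the estimator. Condition (B.2) is a real restriction on the weights $1/g^\star$. The examples of Section 2 satisfy it, for Gaussian $L$, with $q=0$ and $q=1$.

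\begin{theorem}\label{th:main}
Assume (A.1)--(A.4), (B.1) and (B.2), and put
\[
\mu=R(\delta)+A(m)\tr C,\qquad
\sigma^2=4A(m)\ip{C\delta}{\delta}+2A(m)^2\tr C^2 .
\]
Then, whether or not $H_0$ holds, $ET=\mu+o(\sigma)$, $\Var T\sim\sigma^2$ and
\[
\frac{T-\mu}{\sigma}\longrightarrow N(0,1)\quad\text{in distribution.}
\]
\end{theorem}

When the spatial estimator is the more variable of the two, the constants take a form that can be compared with the printed ones.

\begin{corollary}\label{co:explicit}
In Theorem \ref{th:main} let $W=\R^2$ and $|H|^{1/2}=o(b)$. Then
\[
\sigma^2\sim4A(m)\Var\ip{\delta}{\psi_Y}+2A(m)^2|H|^{-1/2}R(\lambda_0)R(K\circ K).
\]
If in addition $L$ is bounded, $|H|^{1/4}=o(b)$ and $m|H|^{1/2}R(\delta)\to0$, then
\[
\frac{T-A(m)|H|^{-1/2}R(K)-R(\delta)}
{\{2A(m)^2|H|^{-1/2}R(\lambda_0)R(K\circ K)\}^{1/2}}\longrightarrow N(0,1).
\]
\end{corollary}

Thus the last term of $\sigma_T^2$ should contain $A(m)^2$ and $R(K\circ K)$. The middle term of $\mu_T$ should be absent: it arises in the original calculation from neglecting expectations that involve $\hat\rho_{0,b}$. The last term of $\mu_T$ approximates the squared bias of the spatial estimator alone. We leave $R(\delta)$ unexpanded, because (A.2) and (A.3) do not ensure that Taylor remainders are $o(\sigma)$.

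Finally, changing the constants is not enough to repair the original statement: some condition such as (B.2) is needed.

\begin{proposition}\label{pr:needed}
There is a model on $W=\R^2$ that satisfies $H_0$, (A.1)--(A.5), (B.1) and all of (B.2) except the lower bound on $g^\star$, and in which no deterministic $u_m$ and $s_m>0$ give $(T-u_m)/s_m\to N(0,1)$.
\end{proposition}

\section{Extensions}

Theorem \ref{th:main} already includes fixed alternatives. Its proof depends on $\lambda_0$ only through the bounds in (B.1) and (B.2). It therefore remains valid when $\lambda_0$ varies with $m$, provided those bounds are uniform and the disc is fixed. This covers local alternatives approaching the null hypothesis at any rate.

\section{Concluding remarks}

The qualitative claim of \citet{BGMb}, that $T$ standardised by its mean and variance is asymptotically normal, holds over their whole bandwidth range once (B.1) and (B.2) are added. We do not claim that these conditions are the weakest possible. In particular, (B.2) excludes covariates whose $g^\star$ blows up at a finite level, or tends to zero at a level where events occur. Data-driven bandwidths are not treated, and neither is the bootstrap calibration used in their applications. That calibration does not involve $\mu_T$ or $\sigma_T$, so Proposition \ref{pr:false} does not affect their numerical results.

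\newpage
\appendix
\section*{Appendix A - Proof of Theorem \ref{th:main}}

Throughout, $m$ is large, and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $m$ or on the sample size $n$. Put
\[
\xi=\psi_Y-\delta,\qquad \nu=|H|^{-1/2}+b^{-1}.
\]
The event $\{N<m/2\}$ has exponentially small probability, and outside it $|1/N-1/m|\le2|N-m|/m^2$. Hence
\begin{equation}\label{eq:N}
E\big(N^{-1}1_{\{N\ne0\}}-m^{-1}\big)^2\lesssim m^{-3}.
\end{equation}
In particular $A(m)\sim1/m$, so (A.2) and (A.3) give $\nu\to\infty$ and $\nu/m\to0$. All that we need to know about the estimators is
\begin{equation}\label{eq:four}
\|\xi\|^2\lesssim\nu,\qquad
\|\delta\|^2+|\ip{\delta}{\xi}|\lesssim1,\qquad
\|C\|_{\rm op}\lesssim1,\qquad
\tr C^2\gtrsim\nu,
\end{equation}
where the first two bounds hold almost surely.

\step{The upper bounds in \eqref{eq:four}}

Let $\lambda_0(y)>0$ and $z=Z(y)$. By \eqref{eq:g}, (B.2) and the inequality $1+|z+bu|\le(1+|z|)(1+|u|)$,
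\[
\int_W|\beta_y|^k=\frac{b^{1-k}}{g^\star(z)^k}\int|L(u)|^kg^\star(z+bu)\,du\lesssim b^{1-k},\qquad k=1,2.
\]
Since $p_H\gtrsim1$, also $\int_W\alpha_y\lesssim1$ and $\|\alpha_y\|^2\lesssim|H|^{-1/2}$. Integrating in $y$ instead gives $E\alpha_Y(x)\le\sup\lambda_0$ and, by \eqref{eq:g}, $E|\beta_Y(x)|\le\sup\lambda_0\int|L|$. Thus
\[
\|\psi_y\|^2\lesssim\nu,\qquad\int_W|\psi_y|\lesssim1,\qquad|\delta(x)|\le E|\psi_Y(x)|\lesssim1 .
\]
It follows that $|\ip{\delta}{\psi_y}|\lesssim1$ and $\|\delta\|^2=E\ip{\delta}{\psi_Y}\lesssim1$, which gives the first two bounds. The third is Schur's test: by Cauchy--Schwarz,
\begin{equation}\label{eq:schur}
\ip{Cv}{v}\le E\ip{\psi_Y}{v}^2\le E\Big[\int_W|\psi_Y|\int_W|\psi_Y|v^2\Big]\lesssim\|v\|^2 .
\end{equation}

\step{The lower bound in \eqref{eq:four}}

This bound says that the two estimators do not cancel. It is enough to find orthonormal $e_1,\dots,e_J$ with
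\begin{equation}\label{eq:goal}
J\lesssim\nu,\qquad\sum_jE\ip{\psi_Y}{e_j}^2\gtrsim\nu,
\end{equation}
because then $(J\tr C^2)^{1/2}\ge\sum_j\ip{Ce_j}{e_j}\ge\sum_jE\ip{\psi_Y}{e_j}^2-\|\delta\|^2\gtrsim\nu$.

By \eqref{eq:g}, $Z$ is not constant on the disc of (B.1), so one of its partial derivatives, say $\partial_1Z$, is non-zero somewhere in it. Then $\Phi(x)=(Z(x),x_2)$ maps a compact part $U$ of the disc diffeomorphically onto a rectangle $I\times I'$, with Jacobian $w=|\partial_1Z|\asymp1$. We take $e_j=w1_{Q_j}/\|w1_{Q_j}\|$ for disjoint sets $Q_j\subset U$. As $\lambda_0\gtrsim1$ on $U$, for $f=\beta$ or $f=\psi$ we have
\begin{equation}\label{eq:cell}
\ip{f_y}{w1_{Q_j}}\gtrsim1\text{ for $y$ in a fixed fraction of }Q_j
\quad\Longrightarrow\quad E\ip{f_Y}{e_j}^2\gtrsim1 .
\end{equation}
Fix $r$ with $\int_{|u|>r}|L|\le1/2$ and $\int_{[-r,r]^2}K\ge1/2$.

\smallskip\noindent\textit{Strips.}
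Take $J\asymp1/b$ disjoint intervals $I_j\subset I$ of length $4rb$, and let $Q_j=\Phi^{-1}(I_j\times I')$. If $y\in Q_j$ and $Z(y)$ lies in the middle half of $I_j$, then
\[
\ip{\beta_y}{w1_{Q_j}}=\frac{|I'|}{g^\star(Z(y))}\int_{I_j}L_b(z-Z(y))\,dz\ge\frac{|I'|}{2g^\star(Z(y))}\gtrsim1 .
\]
By \eqref{eq:cell} and Bessel's inequality, for some constants $c_1,c_2>0$,
\[
\sum_jE\ip{\psi_Y}{e_j}^2\ge\frac12\sum_jE\ip{\beta_Y}{e_j}^2-E\|\alpha_Y\|^2\ge\frac{2c_1}{b}-c_2|H|^{-1/2}.
\]
This proves \eqref{eq:goal} when $c_2|H|^{-1/2}\le c_1/b$.

\smallskip\noindent\textit{Cells.}
Otherwise $\nu\asymp|H|^{-1/2}$. Take for the $Q_j$ a number $J\asymp\nu$ of disjoint translates of $H^{1/2}(-2r,2r)^2$ inside $U$, which is possible because their diameter tends to zero. Let $y$ lie in the concentric copy of $Q_j$ with half the side lengths. Since $p_H\le1$, we have $\ip{\alpha_y}{w1_{Q_j}}\ge\frac12\min_Uw$. The change of variables $\Phi$ gives $|\ip{\beta_y}{w1_{Q_j}}|\lesssim\operatorname{diam}(Q_j)\int|L|\to0$. So \eqref{eq:cell} applies to $\psi$, and \eqref{eq:goal} follows.

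\step{Mean and variance of $T$}

Given $N=n\ge1$, we have $T=\|\delta+n^{-1}\sum_j\xi_j\|^2$ with $\xi_1,\dots,\xi_n$ independent copies of $\xi$. Put
\[
\mu_n=E[T\mid N=n]=\|\delta\|^2+\frac{\tr C}{n},\qquad
\sigma_n^2=\frac4n\ip{C\delta}{\delta}+\frac2{n^2}\tr C^2,
\]
and $\mu_0=0$. By \eqref{eq:four}, $\tr C\lesssim\nu$ and $\sigma^2\gtrsim\nu/m^2$. Therefore $ET=\mu-e^{-m}\|\delta\|^2=\mu+o(\sigma)$ and, by \eqref{eq:N},
\begin{equation}\label{eq:slutsky}
E(\mu_N-\mu)^2\lesssim\nu^2/m^3=o(\sigma^2),\qquad\sigma_N/\sigma\to1\text{ in probability}.
\end{equation}

The relation $\Var T\sim\sigma^2$ is not needed for normality, but it is quickly checked. Given $N=n$,
\[
T-\mu_n=\frac2n\sum_j\ip{\delta}{\xi_j}+\frac1{n^2}\sum_{j\ne k}\ip{\xi_j}{\xi_k}+\frac1{n^2}\sum_j(\|\xi_j\|^2-\tr C).
\]
The first two terms are uncorrelated, with total variance $\sigma_n^2(1+O(1/n))$. The third has variance $O(\nu^2/n^3)$. So $\Var(T\mid N)/\sigma^2$ tends to one in probability and is bounded on $\{N\ge m/2\}$. The complementary event contributes $o(1)$ to its mean, since $T\lesssim\nu$. With \eqref{eq:slutsky}, this gives $\Var T\sim\sigma^2$.

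\step{Asymptotic normality}

Fix $t\in\R$, on which constants may now depend, and condition on $N=n\ge m/2$. Put $s=n^2\sigma_n$ and $F(v)=\exp(it\|v\|^2/s)$. Then
\[
e^{itT/\sigma_n}=F\Big(n\delta+\sum_j\xi_j\Big),\qquad
s^2=4n^3\ip{C\delta}{\delta}+2n^2\tr C^2\gtrsim n^2\nu .
\]
Let $\gamma_1,\dots,\gamma_n$ be centred Gaussian elements of $L^2(W)$ with covariance $C$, independent of each other and of the $\xi_j$. They exist because $\tr C<\infty$. For $\eta=\xi_j$ or $\eta=\gamma_j$, and every $v\in L^2(W)$,
\begin{equation}\label{eq:mom}
E\|\eta\|^4\lesssim\nu^2,\qquad
E|\ip{v}{\eta}|^3\lesssim\sqrt\nu\,\|v\|^3,\qquad
E|\ip{\delta}{\eta}|^3\lesssim\ip{C\delta}{\delta}.
\end{equation}
For $\xi_j$ these follow from \eqref{eq:four}, on bounding one factor of each cube by its supremum. For $\gamma_j$ they follow from \eqref{eq:four}, $E\|\gamma_j\|^4\le3(\tr C)^2$ and $E|\ip{v}{\gamma_j}|^3\le2\ip{Cv}{v}^{3/2}$.

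\smallskip\noindent\textit{Replacing one summand.}
Let $S=\sum_{k<j}\gamma_k+\sum_{k>j}\xi_k$ and $V=n\delta+S$. For either choice of $\eta$, put $a=2\ip{V}{\eta}/s$ and $\theta=\|\eta\|^2/s$. Then
\begin{equation}\label{eq:taylor}
F(V+\eta)=F(V)e^{ita}e^{it\theta}
=F(V)\Big(1+ita-\frac{t^2a^2}2+it\theta\Big)+O\big(|a|^3+|a|\theta+\theta^2\big).
\end{equation}
Given $V$, the mean of the main term depends only on the mean and covariance of $\eta$. It is therefore the same for $\xi_j$ and $\gamma_j$.

For the remainder, note that in the expansion of $E\|S\|^4$ every term with an unrepeated index vanishes, so $E\|S\|^4\lesssim n^2\nu^2$. With \eqref{eq:mom} we obtain
\begin{gather*}
Ea^2=\frac{4n^2\ip{C\delta}{\delta}+4(n-1)\tr C^2}{s^2}\le\frac2n,\qquad
E\theta^2\lesssim\frac{\nu}{n^2},\\
E|a|^3\lesssim\frac{n^3\ip{C\delta}{\delta}+\sqrt\nu\,(n\nu)^{3/2}}{s^3}
\lesssim\frac1{n\sqrt\nu}+\frac{\sqrt\nu}{n^{3/2}}.
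\end{gather*}
By Cauchy--Schwarz, $E[|a|\theta]\lesssim\sqrt\nu/n^{3/2}$. Summing over $j=1,\dots,n$ and using $\nu\le n$,
\begin{equation}\label{eq:swap}
\Big|EF\Big(n\delta+\sum_j\xi_j\Big)-EF\Big(n\delta+\sum_j\gamma_j\Big)\Big|
\lesssim\frac1{\sqrt\nu}+\sqrt{\frac\nu n}.
\end{equation}

\smallskip\noindent\textit{The Gaussian sum.}
In an orthonormal eigenbasis of $C$,
\[
\frac{\|n\delta+\sum_j\gamma_j\|^2-n^2\mu_n}{s}=\sum_k\big\{\ell_kG_k+\kappa_k(G_k^2-1)\big\}.
\]
Here the $G_k$ are independent standard normal variables, the $\kappa_k$ are the eigenvalues of $nC/s$, and $\sum_k\ell_k^2=4n^3\ip{C\delta}{\delta}/s^2$. Thus $\sum_k(\ell_k^2+2\kappa_k^2)=1$ and, by \eqref{eq:four}, $0\le\kappa_k\lesssim\nu^{-1/2}$. The $k$th term has characteristic function
\[
(1-2it\kappa_k)^{-1/2}\exp\Big\{-it\kappa_k-\frac{t^2\ell_k^2}{2(1-2it\kappa_k)}\Big\}
=\exp\Big\{-\frac{t^2}2(\ell_k^2+2\kappa_k^2)\big(1+O(\kappa_k)\big)\Big\},
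\]
and the product over $k$ is $e^{-t^2/2}+O(\nu^{-1/2})$. Together with \eqref{eq:swap}, this gives
\[
\sup_{n\ge m/2}\Big|E\big[e^{it(T-\mu_n)/\sigma_n}\mid N=n\big]-e^{-t^2/2}\Big|
\lesssim\frac1{\sqrt\nu}+\sqrt{\frac\nu m}\longrightarrow0 .
\]
Averaging over $N$ shows that $(T-\mu_N)/\sigma_N\to N(0,1)$. By \eqref{eq:slutsky} and Slutsky's lemma, $(T-\mu)/\sigma$ has the same limit.\qed

\section*{Appendix B - Proofs of the complementary results}

\step{Proof of Proposition \ref{pr:false}}

For $W=\R^2$, integration by parts gives $\int\lambda_0\tr(HD^2\lambda_0)=-\tr(HM)$, where $M=\int\nabla\lambda_0\nabla\lambda_0^\top$. This matrix is positive definite, because a non-zero square-integrable function cannot be constant along a direction. So the middle term of $\mu_T$ is at most $-c'\tr H$ for some $c'>0$, while the last term is $O((\tr H)^2)$. For constant $\lambda_0$ both terms vanish. In either case $\mu_T\le a_mR(K)$ for large $m$. Since $T\ge0$ and $\sigma_T^2\ge2a_mR(\lambda_0)R(K)$,
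\[
\frac{T-\mu_T}{\sigma_T}\ge-\Big(\frac{a_mR(K)}{2R(\lambda_0)}\Big)^{1/2}.
\]
The right-hand side tends to zero by \eqref{eq:N} and (A.3).\qed

\step{Proof of Corollary \ref{co:explicit}}

Write $\xi=\alpha_Y-\zeta$, where $\zeta=\beta_Y+\delta$ satisfies $\|\zeta\|^2\lesssim1/b$, and let primes denote independent copies. We have $\tr C^2=E\ip{\xi}{\xi'}^2$ and
\[
\ip{\xi}{\xi'}=\ip{\alpha_Y}{\alpha_{Y'}}-\ip{\alpha_Y}{\zeta'}-\ip{\zeta}{\xi'}.
\]
The last two terms have second moments $O(1/b)=o(|H|^{-1/2})$ by \eqref{eq:schur}, whose proof applies equally to $\alpha_Y$. For the first term,
\[
|H|^{1/2}E\ip{\alpha_Y}{\alpha_{Y'}}^2=\int(K\circ K)^2(u)\int\lambda_0(y)\lambda_0(y+H^{1/2}u)\,dy\,du\to R(K\circ K)R(\lambda_0),
\]
by continuity of translations in $L^2$ and dominated convergence. This proves the first claim.

If $L$ is bounded, then $|\ip{\alpha_Y}{\beta_Y}|\le\sup|\beta_Y|\lesssim1/b$. So $\tr C=|H|^{-1/2}R(K)+O(1/b)$, and the resulting error in $\mu$ is $o(\sigma)$ when $|H|^{1/4}=o(b)$. Finally $\ip{C\delta}{\delta}\lesssim R(\delta)$, so the first term of $\sigma^2$ is negligible when $m|H|^{1/2}R(\delta)\to0$.\qed

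\step{Proof of Proposition \ref{pr:needed}}

Suppose that $(T-u_m)/s_m\to N(0,1)$. As $T\ge0$ and the normal law is unbounded below, $u_m/s_m\to\infty$, and hence $T/u_m\to1$ in probability. We construct a model in which this is impossible.

For $k\ge1$, cut $[k-1,k)$ into intervals of length $b_k=16^{-k}$. Let $g^\star=1$ on the odd-numbered ones, and $g^\star=\varepsilon_k=\exp(-10^k)$ on the union $B_k$ of the even-numbered ones. The function $G(z)=\int_0^zg^\star$ satisfies $z/2\le G(z)\le z$. Put
\[
Z(x)=G^{-1}(\pi|x|^2),\qquad\lambda_0(x)=e^{-\pi|x|^2}=e^{-G(Z(x))}.
\]
Then \eqref{eq:g} holds, with $g^\star=0$ on the negative axis. Define $m_k$ by $1/m_k=P(Z(Y)\in B_k)$, so that $\varepsilon_ke^{-k}/2\le1/m_k\le\varepsilon_k$. Take $K$ Gaussian, $L=\frac141_{[-2,2]}$, $H=m^{-1/3}I_2$, and $b=b_k$ for $m_k\le m<m_{k+1}$. All the listed conditions hold, with $q=0$, and $E\|\hat\lambda_{0,H}\|^2\le R(\lambda_0)+a_mR(K)=O(1)$. Now let $m=m_k$ and $k\to\infty$.

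With probability tending to $1-e^{-1}$, we have $N\le2m_k$ and $Z(X_j)\in B_k$ for some $j$. The support of $L_b(\cdot-Z(X_j))$ then contains an interval of length $b_k$ on which $g^\star=1$. Since every $\beta_y$ is non-negative,
\[
\|\hat\rho_{0,b}(Z)\|\ge\frac{\|\beta_{X_j}\|}{2m_k}\ge\frac1{8m_k\varepsilon_k\sqrt{b_k}}\ge\frac{(4/e)^k}{16}\longrightarrow\infty .
\]

With probability tending to $e^{-1}$, no $Z(X_j)$ lies in $\bigcup_{l\ge k}B_l$. Then $\hat\rho_{0,b}(Z)$ equals the sample average of $\tilde\beta_y=\beta_y1_{\{g^\star(Z(y))\ge\varepsilon_{k-1}\}}$. Since $g^\star\le1$, we have $\|\tilde\beta_y\|^2\le1/(b_k\varepsilon_{k-1}^2)$ and, by Young's convolution inequality, $\|E\tilde\beta_Y\|^2\le\int_0^\infty e^{-2G}\le1$. The expected squared norm of that average is therefore at most $1+A(m_k)/(b_k\varepsilon_{k-1}^2)=O(1)$.

So $T$ diverges in probability on events whose probability tends to $1-e^{-1}$, and it is bounded in probability on events whose probability tends to $e^{-1}$. This rules out $T/u_m\to1$.\qed

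\end{document}
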